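\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{clm}{Claim}{\itshape}{\rmfamily}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\low}{\underline{B}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Dictatorship, Bounded Valuations and Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much money does it take to avoid a dictator? We consider deterministic, onto, dominant-strategy mechanisms with at least three outcomes that are individually rational, make no positive transfers and respect hard budgets. If values range freely over $[0,1)$ and every public budget is below $1$, by however little, then only fixed-price dictatorships are implementable.

Our main result covers valuations that range over bounded half-open boxes and private budgets that range over intervals. Call an outcome expensive for a player if her value for it can exceed her lowest budget. Two or more players can share power if and only if their lowest budgets are positive and either at most one of them has an expensive outcome, or they have at most two expensive outcomes in total.

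When valuations range over a half-open cube, we also give an exact characterization for arbitrary sets of possible budgets.
\end{abstract}

\section{Introduction}

Money is the standard way around the dictatorship theorem of Gibbard~\cite{Gib} and Satterthwaite~\cite{Sat}. The VCG mechanism, however, may charge a player almost her entire value, and the parties to a joint decision often cannot pay that much. In several auction settings, budgets are known to make truthfulness incompatible with Pareto optimality~\cite{DLN,LM,DHS}.

Mu'alem~\cite{Mua} studied hard budgets over an abstract set of outcomes. Her model includes mechanisms without money (zero budgets) and quasi-linear mechanisms (infinite budgets). She gave cycle conditions for the implementability of a given social choice function, an approach developed further by Carbajal and Mu'alem~\cite{CM}. She also showed that, when all nonnegative valuations are possible, one finite public budget rules out every affine maximizer with positive weights.

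This paper asks where, between zero and infinite budgets, dictatorship ends. The question is most interesting when values are bounded, so that a budget can be large or small in comparison. It cannot then be settled by examining affine maximizers, because Roberts' theorem~\cite{Rob} fails on bounded domains (see~\cite[Section~2.1]{MS}). In fact, for some budgets dictatorship can be avoided, but not by any onto affine maximizer (Example~\ref{ex:two}).

One might expect the room for compromise to grow gradually with the budgets. We find that it does not. With values in $[0,1)$, public budgets of $0.99$ permit nothing but a dictator who faces fixed prices, while budgets of $1$ permit VCG. More generally, we determine exactly which sets of players can \emph{share power}, in the sense that each of them can sometimes, and robustly, bring about any outcome she wishes. Theorem~\ref{thm:interval} does so when the bounds on values depend on the player and the outcome, and each private budget ranges over an interval. Only the lowest possible budgets matter, and there are exactly two ways to share power: at most one player is constrained, or at most two outcomes are. Theorem~\ref{thm:gaps} treats arbitrary sets of budgets when the bounds do not depend on the outcome. There the answer is determined by the gaps in these sets.

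The closest earlier result is due to Ma, Meir and Parkes~\cite{MMP}, from whom we take the notion of a fixed-price dictatorship. They obtain such a dictatorship when willingness to pay is unbounded and all players but at most one have some type that is not ``parallel'', a weakening of quasi-linear. Their utilities are continuous in money, which excludes hard budgets. We follow their plan of finding weights on a quasi-linear part of the domain, deducing the prices, and then testing whether several weights can be positive. With bounded values that test has a different answer: every player may be constrained while all of them share power.

Our necessity proofs rest on two arguments. The first shows that the highest of three or more competing prices cannot be a possible positive budget. The second is a bidding war, which drives some price above the lowest budget. We also need a form of Roberts' theorem on boxes. Mishra and Sen~\cite{MS} proved one for neutral functions on open cubes. Since we cannot assume neutrality, we prove the auxiliary statement that we use, by localizing arguments from~\cite{Rob,LMN,MS}. Our results do not cover randomized mechanisms, or auction domains, in which a player cares only about her own bundle.

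\subsection{Organization of this paper}

Section~\ref{sec:warm} sets up the model and treats small public budgets. Section~\ref{sec:interval} contains the characterization for intervals of budgets, and Section~\ref{sec:gaps} the one for arbitrary sets. Section~\ref{sec:examples} gives examples. Proofs omitted from these sections are in the Appendix.

\section{Warm-up: Dictatorship with Public Budgets}\label{sec:warm}

\subsection{The Model}

There are $n\ge2$ players and a finite set $\A$ of at least three outcomes. Unless stated otherwise, the valuation $v_i$ of player $i$ ranges over a box
\[
\V_i=\prod_{a\in\A}[0,H_i(a)),\qquad 0<H_i(a)\le\infty .
\]
Her budget $B_i$ ranges over a nonempty set $\B_i\subseteq[0,\infty]$, and is \emph{public} if this set is a singleton. Her utility from outcome $a$ and payment $x$ is $v_i(a)-x$ if $x\le B_i$, and $-\infty$ otherwise. We write $\V=\prod_i\V_i$ and $\B=\prod_i\B_i$. For a profile $v$, let $v(a)=(v_1(a),\dots,v_n(a))$. The indicator vector of outcome $a$ is $e_a$.

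As in~\cite{Mua}, a function $f:\V\times\B\to\A$ is \emph{implementable} if there are payments with the following properties. No player gains by misreporting her valuation, her budget or both (IC). No payment exceeds the reported value of the chosen outcome (IR) or the reported budget (BF). No payment is negative (NPT). Whenever $f$ is implementable, we fix such payments.

We use the taxation principle (\cite{BCIMS}; see~\cite[Lemma~1]{Mua}). Given the reports of the others, the outcomes that player $i$ can obtain form a \emph{menu}, on which each outcome $a$ has a single price $p_a$. Type $(v_i,B_i)$ receives a maximizer of $v_i(a)-p_a$ among the outcomes on the menu with $p_a\le B_i$. By IR and NPT we have $0\le p_a<H_i(a)$, and the zero valuation pays $0$. Two facts follow.

\begin{description}
\item[(F1)] If $f(v,B)=a$ and $f((v_i',v_{-i}),B)=c$, then $v_i'(c)-v_i(c)\ge v_i'(a)-v_i(a)$.
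\item[(F2)] If player $i$ can obtain $a$ with some budget, then she can obtain it with every larger budget. Indeed, she may report $he_a$ with $p_a<h<H_i(a)$.
\end{description}

\begin{definition}
The function $f$ is a (fixed-price) \emph{dictatorship} if there are a player $i$ and prices $\pi\in\R_+^{\A}$ with $\min_a\pi_a=0$ such that, for all $(v,B)$,
\[
f(v,B)\in\argmax\{v_i(a)-\pi_a \mid \pi_a\le B_i\}.
\]
\end{definition}

\begin{definition}
Player $i$ \emph{has a say} at $B\in\B$ if $v_i\mapsto f((v_i,v_{-i}),B)$ is onto $\A$ for every $v_{-i}$ in some nonempty open subset of $\V_{-i}$. Let $K(B)$ be the set of these players. A set $K$ of at least two players \emph{can share power} if $K=K(B)$ for some implementable $f$ and some $B\in\B$.
\end{definition}

Openness excludes players who merely break ties. We call a budget profile $B$ \emph{full} if $f(\cdot,B)$ is onto.

\subsection{Weights and Prices}

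Given nonnegative weights $\kappa\in\R^n$, not all zero, and constants $\gamma\in\R^{\A}$, the \emph{score} of outcome $a$ is
\[
W_v(a)=\gamma_a+\kappa\cdot v(a).
\]
Let $\overline W(a)=\sup_{v\in\V}W_v(a)$. Let $\tau\le\infty$ be the third largest of the numbers $\overline W(a)$, counted with multiplicity. Here is the form of Roberts' theorem that we need.

\begin{proposition}\label{prop:weights}
Let $f$ be implementable and let $B$ be full. There are $\kappa\ge0$ with $\sum_i\kappa_i=1$, and $\gamma$ with $\max_a\gamma_a=0$, such that all scores are equal at some interior profile $z$, and
\[
f(v,B)\in\argmax_{a\in\A}\ \min\{W_v(a),\tau\}\qquad\text{for all }v\in\V .
\]
\end{proposition}

Since $W_v(a)<\overline W(a)$, at most two scores can be at least $\tau$. Hence, if three outcomes maximize $W_v$, then at $v$ and near it all scores are below $\tau$, and $f(\cdot,B)$ maximizes the score itself.

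For a player with $\kappa_i>0$, define the following functions of $v_{-i}$:
\[
W_{-i}(a)=\gamma_a+\sum_{j\ne i}\kappa_jv_j(a),\qquad
q_i(a)=\frac{\max_cW_{-i}(c)-W_{-i}(a)}{\kappa_i},
\]
\[
R_i=\{a\in\A\mid q_i(a)<H_i(a)\}.
\]
The numbers $q_i(a)$ are the weighted Clarke prices. Their minimum is $0$, and
\begin{equation}\label{eq:score}
W_v(a)=\max_cW_{-i}(c)+\kappa_i\bigl(v_i(a)-q_i(a)\bigr).
\end{equation}
So $v_i-q_i$ is a nonnegative constant on the maximizers of $W_v$, and all of them lie in $R_i$.

\begin{lemma}\label{lem:prices}
In the setting of Proposition~\ref{prop:weights}, $K(B)=\{i\mid\kappa_i>0\}$. If $i\in K(B)$ and $|R_i|\ge3$ at $v_{-i}$, then every $a\in R_i$ is on the menu of $i$ at $(v_{-i},B_{-i})$, its price is $q_i(a)$, and $q_i(a)\le B_i$.
\end{lemma}

\begin{proposition}\label{prop:dict}
An onto implementable function is a dictatorship if and only if $|K(B)|\le1$ for all $B\in\B$. Hence an onto, implementable, non-dictatorial function exists if and only if some set of players can share power.
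\end{proposition}

\subsection{The Characterization}

The next result shows the bidding war in its simplest form. With zero budgets it gives the Gibbard--Satterthwaite theorem.

\begin{proposition}\label{prop:public}
Let the budgets be public, with $B_i<1$ for every $i$. Let each $\V_i$ be any set with $[0,1)^{\A}\subseteq\V_i\subseteq\R_+^{\A}$. Then every onto implementable function is a dictatorship.
\end{proposition}

\begin{proof}
First let every $\V_i$ be the cube $[0,1)^{\A}$, and suppose that distinct players $i,j$ have a say. Fix an outcome $a$, and fix $\epsilon>0$ with $B_i+\epsilon/\kappa_i<1$ and $B_j+\epsilon/\kappa_j<1$. Start at a profile where all scores are equal. Subtract from each of $v_i,v_j$ its minimum. The scores remain equal, so $v_i=q_i\le B_i$ and $v_j=q_j\le B_j$ by~(\ref{eq:score}) and Lemma~\ref{lem:prices}. Now raise $v_i(a)$ by $\epsilon/\kappa_i$, and raise $v_j(c)$ by $\epsilon/\kappa_j$ for every $c\ne a$. The new profile lies in $\V$, and its scores are again equal. Repeating these two steps makes $v_i(a)-v_i(c)$ unbounded, which is impossible. By Proposition~\ref{prop:dict}, $f$ is a dictatorship.

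On larger domains all prices are still below $1$, so whatever a player can obtain, she can obtain by a report in the cube. The restriction of $f$ to the cubes is therefore onto. It is a dictatorship of some player $i$, with prices $\pi_a\le B_i$. For small $\epsilon>0$, her report $\pi+\epsilon e_a$ yields $a$ whenever the others report in their cubes. Enlarging their domains one at a time shows that it yields $a$ for all $v_{-i}$. By IC, her prices equal $\pi$ up to a constant. The constant is $0$, since her lowest price is $0$.\qed
\end{proof}

\section{Characterizing Shared Power with Private Budgets}\label{sec:interval}

A private budget may be high enough for every price, so Lemma~\ref{lem:prices} alone is no obstacle to sharing power. The obstacle comes from the lower budgets that the player might have had.

\begin{lemma}\label{lem:forbidden}
Let $f$ be implementable, let $|K(B)|\ge2$ and let $i\in K(B)$. If $|R_i|\ge3$ at $v_{-i}$, then $\max_{a\in R_i}q_i(a)\notin\B_i\setminus\{0\}$.
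\end{lemma}

For each player define
\[
\low_i=\inf\B_i,\qquad E_i=\{a\in\A\mid H_i(a)>\low_i\}.
\]
We call $\low_i$ her \emph{lowest budget}, whether or not it is attained, and $E_i$ her set of \emph{expensive outcomes}. Our main result follows. Intervals may be singletons, so it includes public budgets.

\begin{theorem}\label{thm:interval}
Let every $\B_i$ be an interval and every $H_i(a)$ be finite. A set $K$ of at least two players can share power if and only if $\low_i>0$ for all $i\in K$ and at least one of the following holds:
\begin{enumerate}
\item $E_i\ne\emptyset$ for at most one $i\in K$;
\item $\bigl|\bigcup_{i\in K}E_i\bigr|\le2$.
\end{enumerate}
The condition remains necessary when some $H_i(a)$ are infinite.
\end{theorem}

In the first case we use a weighted VCG mechanism in which the constrained player has so much weight that her prices stay small. In the second we handicap the inexpensive outcomes, and cap each player's influence on the choice between the remaining two.

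Together with Proposition~\ref{prop:dict}, the theorem gives the following.

\begin{corollary}\label{cor:interval}
Let every $\B_i$ be an interval.
\begin{enumerate}
\item If $\V_i=[0,1)^{\A}$ for all $i$, then an onto, implementable, non-dictatorial function exists if and only if $\low_i>0$ and $\low_j\ge1$ for some distinct players $i,j$.
\item If $\low_i=0$ for all players but at most one, then on any boxes, bounded or not, every onto implementable function is a dictatorship.
\end{enumerate}
\end{corollary}

One might hope to give a player more or less weight according to the budget she reports. Over intervals this cannot be done.

\begin{proposition}\label{prop:constant}
Let every $\B_i$ be an interval, and let $f$ be onto, implementable and not a dictatorship. Then every budget profile is full, and Proposition~\ref{prop:weights} holds with the same $\kappa$ and $\gamma$ at all of them.
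\end{proposition}

\section{Shared Power with Arbitrary Sets of Budgets}\label{sec:gaps}

If $\B_i$ is not an interval, then Lemma~\ref{lem:forbidden} leaves room for prices that lie between two possible budgets.

\subsection{Assumptions}

In this section the sets $\B_i$ are arbitrary and $\V_i=[0,1)^{\A}$. Cubes of other finite sizes reduce to this case by rescaling each player's unit of money.

\begin{definition}
A \emph{gap} of player $i$ is an interval $(s,t)$, with $0\le s<t\le1$, such that $(s,t)\cap\B_i=\emptyset$ and $B_i\ge t$ for some $B_i\in\B_i$.
\end{definition}

\subsection{Characterization}

\begin{theorem}\label{thm:gaps}
Let $\V_i=[0,1)^{\A}$ for all $i$. A set $K$ of at least two players can share power if and only if at least one of the following holds:
\begin{enumerate}
\item every member of $K$ has a gap of the form $(s,1)$;
\item some $i\in K$ has a gap, $(0,1)$ is a gap of every $j\in K\setminus\{i\}$, and $0\in\B_j$ for at most one $j\in K\setminus\{i\}$.
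\end{enumerate}
\end{theorem}

The mechanism for the first case has a status quo, which any member can impose for free and which is abandoned only if every member pays almost $1$. The last clause of the second case reflects a conflict over ties. A player with no money can claim a large budget and break a tie at no cost, and two players cannot both have that option.

\section{Examples}\label{sec:examples}

\begin{example}
Let $\V_i=[0,1)^{\A}$. If every $\B_i$ is $[0.99,\infty]$, then every onto implementable function is a dictatorship. Yet two players with public budgets $0.01$ and $1$ can share power. If every $\B_i$ is $\{0.5,1\}$, then all players can share power. If every $\B_i$ is $\{0.5\}$, or every $\B_i$ is $[0.5,1]$, then no two can.
\end{example}

\begin{example}\label{ex:two}
Let $\A=\{a,b,c\}$. Give every player the public budget $1$ and the bounds $H_i(a)=H_i(b)=100$ and $H_i(c)=1$. By Theorem~\ref{thm:interval}, all players can share power. If every $H_i(c)$ is raised to $1.01$, then no two can.

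With the original bounds, no onto affine maximizer with two or more positive weights is implementable. To see this, let $i$ have the least positive weight. For an affine maximizer, the proof of Lemma~\ref{lem:prices} needs no assumption on $|R_i|$. So the continuous function $q_i(a)$ of $v_{-i}$ avoids $(1,100)$. It is below $100$ somewhere, since $a$ is sometimes chosen. Hence $q_i(a)\le1$ everywhere, and likewise $q_i(b)\le1$. But $q_i(a)-q_i(b)$ ranges over an interval of length at least $200$.
\end{example}

\begin{example}
Theorem~\ref{thm:interval} depends on the possibility of over-reporting a budget, a distinction emphasized in~\cite{Mua}. Let $\V_i=[0,1)^{\A}$ and $\B_i=[0,\infty]$. Replace by $0$ the valuation of every player who reports a budget below $1$, and run VCG. Under-reporting then has the same effect as reporting the zero valuation, so the mechanism is truthful if budgets cannot be over-reported. If they can, Corollary~\ref{cor:interval} leaves only dictatorships among the onto functions.
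\end{example}

\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:weights}}

Let $g=f(\cdot,B)$, and let $U=\prod_{i,a}(0,H_i(a))$ be the interior of $\V$. For $x,y\in\R^n$, write $x\gg y$ if $x_i>y_i$ for all $i$, and let $\one=(1,\dots,1)$. Applying (F1) to one player at a time gives Roberts' positive association of differences:
\begin{description}
\item[(PAD)] If $g(v)=a$ and $u(a)-v(a)\gg u(c)-v(c)$ for all $c\ne a$, then $g(u)=a$.
\end{description}
In particular, every $v\in\V$ is a limit of profiles in $U$ with the same outcome: add $2\epsilon\one$ at $g(v)$ and $\epsilon\one$ elsewhere. It therefore suffices to prove the formula on $U$, and $g$ maps $U$ onto $\A$.

For $v\in U$, let $F(v)$ be the set of outcomes that $g$ takes in every neighborhood of $v$. Then $g(v)\in F(v)$, the graph of $F$ is closed in $U\times\A$, and $F(w)\subseteq F(v)$ for all $w$ near $v$. The first claim is a version of binary independence~\cite{MS}.

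\begin{clm}\label{c:pair}
Let $v,w\in U$. If $a\in F(v)$ and $w(a)-w(b)\gg v(a)-v(b)$, then $b\notin F(w)$.
\end{clm}

\begin{proof}
The inequalities are strict, so if the claim fails we may assume that $g(v)=a$ and $g(w)=b$. For each $i$ choose $s_i,t_i\ge0$, at least one of them zero, with
\[
w_i(b)-v_i(b)<s_i-t_i<w_i(a)-v_i(a).
\]
Put $u_i(c)=\min\{v_i(c)+s_i,\ w_i(c)+t_i\}$, and then lower the values at all $c\ne a,b$ slightly. This gives a profile $u\in U$. The unique maximizer of $u_i-v_i$ is $a$, and that of $u_i-w_i$ is $b$. By PAD, $g(u)$ equals both $a$ and $b$, a contradiction.\qed
\end{proof}

\begin{clm}\label{c:tie}
There is $z\in U$ with $F(z)=\A$.
\end{clm}

\begin{proof}
For each $a$ choose $v^a\in U$ with $g(v^a)=a$. Choose $v^0\in U$ with $v^a(c)\gg v^0(c)$ for all $a,c$, and let $d=g(v^0)$. Consider the profiles $w$ given by
\[
w(d)=v^0(d),\qquad w(a)=v^0(a)+s_a\bigl(v^a(a)-v^0(a)\bigr)\quad(a\ne d,\ 0\le s_a\le1).
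\]
Those with $d\in F(w)$ form a nonempty compact set. Let $z$ maximize $\sum_a s_a$ on this set. By Claim~\ref{c:pair} applied to $v^a$, every $s_a$ is less than $1$ at $z$.

Fix $a\ne d$ and increase $s_a$ slightly. By maximality, $d$ leaves $F$. Now lower all values at the outcomes $c\ne a,d$, by so little that $d$ stays out of $F$. Since $d\in F(z)$, Claim~\ref{c:pair} excludes each such $c$ as well. Thus $a$ is chosen arbitrarily near $z$.\qed
\end{proof}

\begin{clm}\label{c:local}
Let $y\in U$ with $|F(y)|\ge3$. There is $\kappa(y)\ge0$, with coordinates summing to $1$, such that for all $w$ near $y$,
\[
F(w)=\argmax_{a\in F(y)}\ \kappa(y)\cdot\bigl(w(a)-y(a)\bigr).
\]
The vector $\kappa(y)$ is unique, and it is locally constant on $\{y\in U\mid |F(y)|\ge3\}$.
\end{clm}

\begin{proof}
Write $D_w(a)=w(a)-y(a)$. For distinct $a,b\in F(y)$ and $x\in\R^n$, let
\[
\phi_{ab}(x)=\sup\{t\mid D_w(a)-D_w(b)\le x-t\one\text{ for some }w\in U\text{ with }a\in F(w)\}.
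\]
This function is nondecreasing, and $\phi_{ab}(x+t\one)=\phi_{ab}(x)+t$. The definition and Claim~\ref{c:pair} give, respectively,
\begin{align}
a\in F(w)&\ \Longrightarrow\ \phi_{ab}(D_w(a)-D_w(b))\ge0,\label{eq:win}\\
b\in F(w)&\ \Longrightarrow\ \phi_{ab}(D_w(a)-D_w(b))\le0.\label{eq:lose}
\end{align}
Taking $w=y$ shows that $\phi_{ab}(0)=0$. So $\phi_{ab}$ is finite and $1$-Lipschitz in the maximum norm.

We show that for distinct $a,b,c\in F(y)$ and small $x,x'$,
\begin{equation}\label{eq:add}
\phi_{ac}(x+x')=\phi_{ab}(x)+\phi_{bc}(x').
\end{equation}
After subtracting small multiples of $\one$ from $x$ and $x'$, we may assume that both terms on the right vanish. For small $\epsilon\ne0$ define $w$ by
\[
D_w(a)=x+\epsilon\one,\qquad D_w(b)=0,\qquad D_w(c)=-x'-\epsilon\one,
\]
and $D_w=-|\epsilon|\one$ at all other outcomes. Since $b\in F(y)$, Claim~\ref{c:pair} gives $F(w)\subseteq\{a,b,c\}$. If $\epsilon>0$, then (\ref{eq:lose}) excludes $b$ and $c$, so $\phi_{ac}(x+x')+2\epsilon\ge0$ by~(\ref{eq:win}). If $\epsilon<0$, then (\ref{eq:win}) excludes $a$ and $b$, so $\phi_{ac}(x+x')+2\epsilon\le0$ by~(\ref{eq:lose}). Letting $\epsilon\to0$ proves~(\ref{eq:add}).

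Setting $x=0$ or $x'=0$ shows that all the functions $\phi_{ab}$ agree near $0$. The common function is continuous and additive near $0$, and hence has the form $\kappa(y)\cdot x$ there. Monotonicity gives $\kappa(y)\ge0$, and translation by $\one$ shows that its coordinates sum to $1$. For $w$ near $y$, every member of $F(w)$ is a maximizer by~(\ref{eq:win}). Conversely, a maximizer $a$ becomes the only one when $\epsilon\one$ is added to $w(a)$, so $a\in F(w)$.

For $a\in F(y)$ and small $x$, adding $x$ to $y(a)$ keeps $a$ in $F$ exactly when $\kappa(y)\cdot x\ge0$. This determines $\kappa(y)$. Finally, the formula at $y$ yields a formula with the same vector at every nearby $y'$ with $|F(y')|\ge3$.\qed
\end{proof}

Fix $z$ as in Claim~\ref{c:tie}. Let $\kappa=\kappa(z)$ and $\gamma_a=\min_c\kappa\cdot z(c)-\kappa\cdot z(a)$. Then $\max_a\gamma_a=0$, and all scores at $z$ equal the same positive number. In particular, $\tau>0$ and $\overline W(a)>0$ for all $a$.

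\begin{clm}\label{c:spread}
Let $w\in U$ and $S=\argmax_aW_w(a)$. If $|S|\ge3$, then $S\subseteq F(w)$.
\end{clm}

\begin{proof}
Put $z^t=z+t(w-z)$. The set of $t\in[0,1]$ with $S\subseteq F(z^t)$ and $\kappa(z^t)=\kappa$ contains $0$, and it is closed by Claim~\ref{c:local}. Let $t$ be its maximum. If $t<1$, then for small $\epsilon>0$ the same claim gives
\[
F(z^{t+\epsilon})=\argmax_{a\in F(z^t)}\kappa\cdot\bigl(w(a)-z(a)\bigr)=S
\]
and $\kappa(z^{t+\epsilon})=\kappa$. This contradicts maximality, so $t=1$.\qed
\end{proof}

Now suppose that $v\in U$ and that $b=g(v)$ does not maximize $\min\{W_v,\tau\}$. Let $a$ maximize $W_v$, and note that $W_v(a)>0$. We can choose $\lambda$ with
\[
\max\{0,W_v(b)\}<\lambda<\min\{W_v(a),\tau,\overline W(b)\},
\]
and an outcome $c\ne a,b$ with $\overline W(c)\ge\tau$. On $U$, the score of each outcome $d$ ranges over $(\gamma_d,\overline W(d))$, and $\gamma_d\le0$. So there is $w\in U$ with $v(a)\gg w(a)$ and $w(b)\ge v(b)$, at which $a,b,c$ have score $\lambda$ and all other scores are smaller. By Claim~\ref{c:spread}, $a\in F(w)$. Since $v(a)-v(b)\gg w(a)-w(b)$, Claim~\ref{c:pair} gives $b\notin F(v)$, a contradiction.\qed

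\subsection{Proofs of Lemma~\ref{lem:prices} and Proposition~\ref{prop:dict}}

\noindent{\bf Proof of Lemma~\ref{lem:prices}:}
Let $\kappa_i>0$ and $|R_i|\ge3$. Let $u_i$ equal $q_i$ on $R_i$ and $0$ elsewhere. By~(\ref{eq:score}), the maximizers of the score at $(u_i,v_{-i})$ are exactly the members of $R_i$. Their score, $\max_cW_{-i}(c)$, is therefore below $\tau$. For $a\in R_i$ and small $\epsilon>0$, the report $(u_i+\epsilon e_a,B_i)$ yields $a$. Thus all of $R_i$ is on the menu, at prices of at most $B_i$. Letting $\epsilon\to0$ in IC shows that $q_i(a)-p_a$ is constant on $R_i$. The report $(0,B_i)$ yields an outcome with $q_i=0$ at price $0$, so the constant is $0$.

At $z_{-i}$ and near it we have $R_i=\A$, so $i$ has a say. If instead $\kappa_i=0$, then the scores do not depend on $v_i$. Since some score is below $\tau$, player $i$ can obtain all outcomes only if all scores are equal. This holds on no nonempty open subset of $\V_{-i}$.\qed

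\begin{clm}\label{c:down}
Let $K(B)=\{i\}$. There is $\pi$ such that, for all $v_{-i}$ and all $B'_{-i}\le B_{-i}$, the menu of $i$ consists of all outcomes at the prices $\pi$. Thus $f$ is a dictatorship of $i$ on the budget profiles $B'\le B$.
\end{clm}

\begin{proof}
Here $\kappa_i=1$, so $q_i$ is the fixed vector $\pi=-\gamma$. We have $R_i=\A$ at $z_{-i}$, and hence everywhere. By Lemma~\ref{lem:prices}, for small $\epsilon>0$ the report $(\pi+\epsilon e_a,B_i)$ yields $a$ against $B_{-i}$ and every $v_{-i}$. By (F2), this stays true when the other budgets are lowered one at a time. By IC, her prices at $(v_{-i},B'_{-i})$ equal $\pi$ up to a constant, and both vectors have minimum $0$.\qed
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:dict}:}
In a dictatorship, the dictator's report determines the outcome unless her valuation lies on one of finitely many hyperplanes. So nobody else has a say.

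Conversely, suppose that $|K(B)|\le1$ for all $B$. By (F2), the range of $f(\cdot,B)$ grows with $B$. Since $\B$ is closed under coordinatewise maxima of finitely many profiles, there is a full profile $B^0$, and every $B\ge B^0$ is full. For each such $B$, Lemma~\ref{lem:prices} and Claim~\ref{c:down} give a pair $(i,\pi)$. This pair does not depend on $B$, because $i$ is the only member of $K(B^0)$ and $\pi$ is her price list at $B^0_{-i}$. Every budget profile lies below some $B\ge B^0$, so $f$ is a dictatorship.\qed

\subsection{Proof of Lemma~\ref{lem:forbidden}}

Let $Q=\max_{a\in R_i}q_i(a)$, and suppose that $Q>0$ and $Q\in\B_i$. Choose $j\in K(B)\setminus\{i\}$, and distinct $a,c,d\in R_i$ with $q_i(a)=Q$ and $q_i(d)=0$. We may assume that $q_i(c)<Q$. Otherwise raise $v_j(c)$ slightly, which lowers $q_i(c)$ and changes no other price.

For small $\eta>0$, let
\[
v_i=(Q+2\eta)e_a+(q_i(c)+\eta)e_c\in\V_i,\qquad B'=(Q,B_{-i}).
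\]
The menu of $i$ does not depend on her own report, so Lemma~\ref{lem:prices} gives the prices of $a$ and $c$. With budget $Q$ she can afford both. They give her utilities $2\eta$ and $\eta$, and no other outcome gives positive utility. Hence $f(v,B')=a$.

Now let player $j$ report $v_j'=v_j+(\kappa_i/\kappa_j)(\epsilon e_a+2\epsilon e_d)$. The Clarke prices of $a,c,d$ become $Q+\epsilon$, $q_i(c)+2\epsilon$ and $0$. For small $\epsilon>0$ the three outcomes remain in $R_i$, so these are their actual prices. Player $i$ can no longer afford $a$, while $c$ is affordable and gives her positive utility. Hence $f((v_j',v_{-j}),B')=c$. But $j$ has raised her value for $a$ and left her value for $c$ unchanged, which contradicts (F1).\qed

\subsection{Proof of Theorem~\ref{thm:interval}}

For necessity, let $K=K(B)$ with $|K|\ge2$. We allow infinite $H_i(a)$ in this direction. For $i\in K$, the interval $\B_i$ contains $(\low_i,B_i]$. Lemmas~\ref{lem:prices} and~\ref{lem:forbidden} therefore give
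\begin{equation}\label{eq:low}
|R_i|\ge3\quad\Longrightarrow\quad q_i(a)\le\low_i\ \text{ for all }a\in R_i .
\end{equation}

\begin{clm}
We have $\low_i>0$ for every $i\in K$.
\end{clm}

\begin{proof}
At $z_{-i}$ we have $R_i=\A$. Take $d$ with $q_i(d)=0$, and let another member of $K$ raise her value for $d$ slightly. Then $R_i$ is unchanged and $q_i(a)>0$ for all $a\ne d$. Now apply~(\ref{eq:low}).\qed
\end{proof}

\begin{clm}
If at least two members of $K$ have an expensive outcome, then $S=\bigcup_{i\in K}E_i$ has at most two elements.
\end{clm}

\begin{proof}
Suppose that $|S|\ge3$. Assign to each $a\in S$ a player $\sigma(a)\in K$ for whom $a$ is expensive. We can take $\sigma$ to be nonconstant: if it is constant, reassign one expensive outcome of a second player to her. Fix $\epsilon>0$ such that
\[
\low_{\sigma(a)}+\epsilon/\kappa_{\sigma(a)}<H_{\sigma(a)}(a)\qquad\text{for all }a\in S .
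\]
Let $\Omega$ be the set of profiles in $\V$ at which every member of $S$ maximizes the score. It contains $z$. On $\Omega$, for each $i\in K$, we have $S\subseteq R_i$, and $v_i-q_i$ is a nonnegative constant on $S$. By~(\ref{eq:low}), $q_i\le\low_i$ on $S$.

From any profile in $\Omega$, perform the following round.
\begin{enumerate}
\item For each $i\in K$ in turn, replace $v_i$ by the current $q_i$ on $S$ and by $0$ elsewhere. By~(\ref{eq:score}), the profile stays in $\Omega$. The differences between her values on $S$ do not change. At the end, $v_i\le\low_i$ on $S$ for all $i\in K$.
\item For each $a\in S$, raise $v_{\sigma(a)}(a)$ by $\epsilon/\kappa_{\sigma(a)}$. By the choice of $\epsilon$, the resulting profile is in $\V$. Every score in $S$ has risen by $\epsilon$, so it is in $\Omega$.
\end{enumerate}
Choose $a,c\in S$ with $i=\sigma(a)\ne\sigma(c)$. Each round increases $v_i(a)-v_i(c)$ by $\epsilon/\kappa_i$. But on $\Omega$ this difference equals $q_i(a)-q_i(c)\le\low_i$, and $\low_i$ is finite because $a\in E_i$. Sufficiently many rounds give a contradiction.\qed
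\end{proof}

This proves necessity. For sufficiency, assume that all $H_i(a)$ are finite and that $\low_i>0$ for $i\in K$. In all our constructions, players outside $K$ are ignored and pay nothing.

Given positive weights on $K$, not necessarily normalized, and constants $\gamma$, \emph{weighted VCG} chooses a maximizer $a$ of the score and charges each member $q_i(a)$. Ties are broken in a fixed order unless stated otherwise. By~(\ref{eq:score}), this mechanism is truthful in the absence of budgets and satisfies IR and NPT. Member $i$ can obtain every outcome whenever $R_i=\A$.

The next two mechanisms ignore the reported budgets and never charge member $i$ more than $\low_i$. So BF holds, and IC reduces to truthfulness without budgets.

\begin{clm}
If $E_j=\emptyset$ for all $j\in K$ other than some $i\in K$, then $K$ can share power.
\end{clm}

\begin{proof}
Use weighted VCG with $\gamma=0$, with weight $1$ on each $j\in K\setminus\{i\}$, and with $\kappa_i>0$ so large that
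\[
\frac1{\kappa_i}\sum_{j\in K\setminus\{i\}}\max_aH_j(a)\le\low_i .
\]
Then $q_i\le\low_i$. Every other member $j$ pays at most her value, which is below $\low_j$. Each member can obtain every outcome when the values of the others are near $0$.\qed
\end{proof}

The second construction alters an affine maximizer where only two outcomes compete, as does the example in~\cite[Section~2.1]{MS}.

\begin{clm}
If $\bigcup_{i\in K}E_i\subseteq\{a,b\}$ for distinct $a,b$, then $K$ can share power.
\end{clm}

\begin{proof}
Choose $\epsilon>0$ smaller than every $\low_i$ and every $H_i(c)$, for $i\in K$ and $c\in\A$. Give each member weight $1$, and set
\[
\gamma_a=\gamma_b=0,\qquad\gamma_c=\epsilon-\sum_{i\in K}H_i(c)\quad(c\ne a,b).
\]
For $c\ne a,b$ and $i\in K$ we then have $W_v(c)<\epsilon$ and $W_{-i}(c)<0$. Let $x_i=v_i(a)-v_i(b)$, and let $[x]$ be the point of $[-\epsilon,\epsilon]$ nearest to $x$. Define $f$ as follows. If neither $a$ nor $b$ maximizes the score, choose the first maximizer in a fixed order. Otherwise choose $a$ if $\sum_{i\in K}[x_i]\ge0$, and $b$ if not. To define the payments, fix $i\in K$ and $v_{-i}$.

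{\bf Case 1.} Both $W_{-i}(a)$ and $W_{-i}(b)$ are less than $\epsilon$. Then each $x_j$ with $j\in K\setminus\{i\}$ lies in $(-\epsilon,\epsilon)$, and so does their sum. Hence $\sum_{j\in K}[x_j]$ has the same sign as $\sum_{j\in K}x_j$, and $f$ maximizes the score for every $v_i$. Charge the Clarke prices. Those of $a$ and $b$ are less than $\epsilon$. A payment for any other outcome $c$ is at most $v_i(c)<H_i(c)\le\low_i$.

{\bf Case 2.} One of $W_{-i}(a),W_{-i}(b)$ is at least $\epsilon$. Then only $a$ and $b$ can be chosen. If the choice does not depend on $v_i$, charge nothing. Otherwise $a$ is chosen exactly when $x_i\ge t$, for some $t\in(-\epsilon,\epsilon]$. Charge $\max\{t,0\}$ for $a$ and $\max\{-t,0\}$ for $b$.

In both cases IC, IR and NPT hold, and no payment exceeds $\low_i$. Finally, let every other member $j$ have values near $0$ at $a,b$ and near $H_j(c)$ at each remaining outcome $c$. Then Case~1 applies, $q_i(a)$ and $q_i(b)$ are near $0$, and $q_i(c)$ is near $H_i(c)-\epsilon$. So $R_i=\A$, and $i$ has a say.\qed
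\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}

By Proposition~\ref{prop:dict}, some $B$ has $|K(B)|\ge2$. It suffices to show that, for any such $B$, a profile $B'$ that differs from $B$ in one coordinate $j$ is full and has the same $\kappa$ and $\gamma$.

Suppose first that $B_j'<B_j$. Let $v$ be near $z$, and let $W_v$ have a unique maximizer $a$. If $j\in K(B)$, then $R_j=\A$, and by~(\ref{eq:low}) she can afford every outcome with budget $B_j'$. If $j\notin K(B)$, then $a$ is the only outcome that she can obtain with budget $B_j$, and by (F2) also with $B_j'$. In both cases $f(v,B')=a$.

Thus $B'$ is full. Let $\kappa',\gamma',W',\tau'$ be given by Proposition~\ref{prop:weights} at $B'$. Every outcome is chosen arbitrarily near $z$, so $\min\{W'_z(a),\tau'\}$ does not depend on $a$. Some score is below $\tau'$, so all the scores $W'_z(a)$ are equal and below $\tau'$. Adding a small vector $x$ to $z(a)$ now shows that $\kappa\cdot x>0$ implies $\kappa'\cdot x\ge0$. Hence $\kappa'=\kappa$, and the equality of the scores at $z$ gives $\gamma'=\gamma$.

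Suppose next that $B_j'>B_j$. Then $B'$ is full by (F2), and $|K(B')|\ge2$ by Claim~\ref{c:down}. Apply the first case with $B$ and $B'$ exchanged.\qed

\subsection{Proof of Theorem~\ref{thm:gaps}}

For necessity, let $K=K(B)$ with $|K|\ge2$. Let $Z\subseteq\V$ be the convex set of profiles at which all scores are equal. For $i\in K$, let
\[
I_i=\bigl\{\max_av_i(a)-\min_av_i(a)\ \big|\ v\in Z\bigr\}.
\]

\begin{clm}\label{c:gap}
The set $I_i$ is an interval, and its interior is a gap of player $i$.
\end{clm}

\begin{proof}
It is an interval because $Z$ is connected. It has positive length: at $z$, raise a largest value of $i$ slightly, and compensate by lowering another member's value for the same outcome. On $Z$ we have $R_i=\A$ and $q_i=v_i-\min_av_i(a)$. So Lemma~\ref{lem:prices} gives $\sup I_i\le B_i$, and Lemma~\ref{lem:forbidden} shows that no positive element of $I_i$ lies in $\B_i$.\qed
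\end{proof}

If $\sup I_i=1$ for all $i\in K$, then condition~1 holds. The next claim completes the proof of necessity.

\begin{clm}
If $t=\sup I_i<1$ for some $i\in K$, then condition~2 holds.
\end{clm}

\begin{proof}
The function $\psi(v_{-i})=\max_aq_i(a)$ is continuous on the connected set $\V_{-i}$. Whenever $\psi(v_{-i})<1$, the profile $(q_i,v_{-i})$ lies in $Z$, and so $\psi(v_{-i})\le t$. Since $\psi(z_{-i})\le t$, it follows that $\psi\le t$ everywhere. Thus every $v_{-i}$ extends to a profile in $Z$. For $j\in K\setminus\{i\}$ this gives $I_j=[0,1)$, and $(0,1)$ is a gap of $j$ by Claim~\ref{c:gap}.

Suppose that $0\in\B_j\cap\B_k$ for distinct $j,k\in K\setminus\{i\}$. Take a profile in $Z$ with $v_{-i}=0$. Fix all players other than $j,k$ at these valuations and at their budgets in $B$. If $k$ reports $(\epsilon e_a,B_k)$ with small $\epsilon>0$, then $R_j=\A$, and by Lemma~\ref{lem:prices} the only free outcome on the menu of $j$ is $a$. Every type $(v_j,0)$ therefore receives $a$.

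So when $j$ reports $(v_j,0)$, the menu of $k$ contains every outcome. By IR each price is at most $\epsilon$ for all small $\epsilon>0$, and hence is $0$. The same holds with $j$ and $k$ exchanged. When both have budget $0$, the outcome must then be a favorite of both. This is impossible if they have different unique favorites.\qed
\end{proof}

\begin{clm}
Condition~1 is sufficient.
\end{clm}

\begin{proof}
Choose $\epsilon\in(0,1)$ such that $(1-\epsilon,1)$ is a gap of every member, and fix an outcome $d$. Give each member weight $1$, and let $\gamma_d=0$ and $\gamma_a=\epsilon-|K|$ for $a\ne d$. Then always $q_i(d)=0$ and $q_i(a)>1-\epsilon$ for $a\ne d$. If all members report budgets of at least $1$, run weighted VCG. Otherwise choose $d$ and charge nothing. This satisfies IR, BF and NPT.

Fix a member $i$. If another member reports a budget below $1$, then the report of $i$ has no effect. Otherwise each of her reports yields some outcome at its Clarke price. If $B_i\ge1$, truthful reporting gives her a best such outcome. If $B_i<1$, then $B_i\le1-\epsilon$, and she can afford only $d$. So IC holds.

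When all members have budgets of at least $1$, each has a say. Indeed, $R_i=\A$ if the others' values are near $0$ at $d$ and near $1$ elsewhere.\qed
\end{proof}

\begin{clm}
Condition~2 is sufficient.
\end{clm}

\begin{proof}
Let $(s,t)$ be a gap of $i$, and fix an outcome $d$. Set $\kappa_i=1$, and $\kappa_j=(t-s)/(2|K|)$ for the other members. Let $\gamma_d=0$ and $\gamma_a=-(s+t)/2$ for $a\ne d$. Then always $q_i(d)=0$ and $q_i(a)\in(s,t)$ for $a\ne d$.

Call $i$ \emph{poor} if her budget is at most $s$; otherwise it is at least $t$. Call another member poor if her budget is $0$; otherwise it is at least $1$. At most one member $k\ne i$ can be poor. Replace by $0$ the valuations of the members who report being poor, and run weighted VCG. If there is such a player $k$, break ties first in favor of her reported valuation. This satisfies IR, BF and NPT.

Each report of a member yields an outcome at its Clarke price, computed from the modified valuations of the others. A truthful member who is not poor receives a best outcome at these prices. If $i$ is poor, she receives $d$, the only outcome she can afford. If $k$ is poor, she receives her favorite among the outcomes of price $0$. So IC holds.

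Consider a budget profile at which nobody is poor. Player $i$ has a say because $q_i<t\le1$. Any other member $j$ has a say because $q_j$ is near $0$ when $v_i$ is near $-\gamma$ and the remaining valuations are near $0$.\qed
\end{proof}

\end{document}
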